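# A Short Proof of the Regret Bound for Mixed-Effect Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed-effect Thompson sampling (`meTS`) explores $K$ actions whose $d$-dimensional parameters share $L$ latent effects. Its $\tilde{\mathcal O}(\sqrt{TdK_{\mathrm{eff}}})$ Bayes regret bound is the leading result of the thesis of Aouali (2026). The existing proof computes both levels of the posterior and follows their precision matrices through every round. We give a proof that computes no posterior. It compares three covariance matrices of the reward sequence, using one elementary inequality twice. We recover the theorem with its exact constants. For non-isotropic priors, we also remove a squared condition number from the bound.

## 1 Overview

### 1.1 Context and Scope

When a contextual bandit has many actions, learning each one separately is expensive. A mixed-effect prior lowers this cost by writing each action parameter as a combination of a few shared effects plus an individual deviation. In a recommender system, the effects may be genres, and the deviation is what distinguishes a movie from others in the same genres.

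Aouali (2026) quantifies the gain in the chapter *Scaling Thompson Sampling with Mixed Effects*, based on Aouali, Kveton and Katariya (2023). The thesis contains several theorems. We take as its main one the regret bound of that chapter, which is the first result in its abstract and the template for its later regret analysis. The point of the bound is that the prior variance of the effects is charged to $Ld$ dimensions rather than $Kd$. A direct elliptical potential argument misses this, because it charges every dimension the total prior variance.

### 1.2 Contributions

This paper has three parts. **1)** We bound how much the sequential prediction variances of a Gaussian vector can grow under a low-rank perturbation of its covariance (Lemma 2). **2)** We deduce the `meTS` bound, including its general non-isotropic version, by applying this lemma twice (Theorem 1). **3)** We show that the same tools apply to the other two Bayesian methods of the thesis (Appendix C).

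Appendices A and B contain the entire proof of Theorem 1. They use no result from the bandit literature.

### 1.3 Related Work

*Bayes regret of Thompson sampling.* Reducing regret to a sum of posterior variances is due to Russo and Van Roy (2014). Lemma 1 and Step 1 of our proof are a version of their argument. Srinivas et al. (2010) bound such a sum by a log-determinant, which is essentially the case $D=\sigma^2I$ of Lemma 2. A cruder form of our scalar inequality, with a maximum in place of the logarithmic mean, appears in Hübotter et al. (2024).

*Total covariance decomposition.* The closest work is Hong et al. (2022a). They split each posterior variance into the part that remains when the shared parameter is known and a remainder. They then compute both parts and bound them by separate elliptical arguments. Hong et al. (2022b) extend the method to trees, and Aouali et al. (2023) and Aouali (2026) extend it to mixed effects. The split that we use is theirs. Our observation is that neither part has to be computed.

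*Information-theoretic analyses.* Basu et al. (2021) separate shared and individual parameters with the chain rule for mutual information. Our two log-determinants are, up to a factor of two, fixed-design versions of their information terms. Their coefficients involve the marginal posterior variance, which they control through forced exploration. We need no change to the algorithm.

*Other refinements.* Guan and Xiong (2024) improve logarithmic factors for multi-task hierarchical Thompson sampling. Zhu, Duchi and Van Roy (2026) show that, in linear-Gaussian bandits, the prior scale contributes only an additive burn-in term, up to logarithms. These works obtain bounds of a different form, whereas our aim is a shorter proof of a given bound.

## 2 Setting

Each action $a\in[K]$ has known mixing weights $b_a\in\mathbb R^L$. Let $\Gamma_a=[b_{a,1}I_d,\dots,b_{a,L}I_d]\in\mathbb R^{d\times Ld}$, so that $\Gamma_a\Gamma_a^\top=\|b_a\|^2I_d$. In round $t\in[T]$, the agent sees a context $X_t\in\mathbb R^d$, picks an action $A_t$, and receives a reward $R_t$. The *mixed-effect linear bandit* is

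$$
\begin{aligned}
\Psi_*&\sim\mathcal N(\mu_\Psi,\Sigma_\Psi),\\
\theta_{*,a}&=\Gamma_a\Psi_*+\xi_a, & \xi_a&\sim\mathcal N(0,\Sigma_{0,a}),\\
R_t&=X_t^\top\theta_{*,A_t}+\varepsilon_t, & \varepsilon_t&\sim\mathcal N(0,\sigma^2).
\end{aligned}\tag{1}
$$

The effects $\Psi_*$, deviations $\xi_a$, noises $\varepsilon_t$ and contexts are mutually independent. The covariances are positive definite, and $\|X_t\|^2\le\kappa_x$. With $A_{t,*}=\arg\max_aX_t^\top\theta_{*,a}$, the *Bayes regret* is

$$
\mathcal{BR}(T)=\mathbb E\sum_{t=1}^T\big(X_t^\top\theta_{*,A_{t,*}}-X_t^\top\theta_{*,A_t}\big).
$$

Ties are always broken by the same fixed rule.

We follow the notation of the thesis. The largest and smallest eigenvalues among all the $\Sigma_{0,a}$ are $\lambda_{1,0}$ and $\lambda_{d,0}$. The largest eigenvalue of $\Sigma_\Psi$ is $\lambda_{1,\Psi}$, and $\kappa_b=\max_a\|b_a\|^2>0$. We also write

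$$
v_{\mathrm A}=\kappa_x\lambda_{1,0},\qquad v_{\mathrm E}=\kappa_x\kappa_b\lambda_{1,\Psi}.
$$

For $\|x\|^2\le\kappa_x$, these bound the prior variances of $x^\top\xi_a$ and $x^\top\Gamma_a\Psi_*$, respectively.

## 3 Algorithm

Let $H_t=(X_i,A_i,R_i)_{i<t}$ be the history. In round $t$, `meTS` takes three steps:

1. It draws $\Psi_t$ from the law of $\Psi_*$ given $H_t$.
2. Independently for each $a$, it draws $\theta_{t,a}$ from the law of $\theta_{*,a}$ given $H_t$ and $\Psi_*=\Psi_t$.
3. It plays $A_t=\arg\max_aX_t^\top\theta_{t,a}$.

Given the effects, both the prior and the likelihood factor over actions. Hence $(\theta_{t,a})_a$ is a draw from the joint posterior of $\theta_*=(\theta_{*,a})_a$. We use only the following consequence.

> **(TS)** Given $(H_t,X_t)$, the action $A_t$ is independent of $\theta_*$ and has the same law as $A_{t,*}$.

## 4 Analysis

We state the bound, outline its proof, and then compare that proof with the existing one.

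### 4.1 Main Result

**Theorem 1.** *In model (1), for every $\delta\in(0,1)$, `meTS` satisfies*

$$
\mathcal{BR}(T)\le\sqrt{2T\big(\mathcal R^{\mathrm A}(T)+\mathcal R^{\mathrm E}(T)\big)\log(1/\delta)}+cT\delta,
$$

*where $c=K\sqrt{\tfrac2\pi(v_{\mathrm A}+v_{\mathrm E})}$ and*

$$
\begin{aligned}
\mathcal R^{\mathrm A}(T)&=dKc_{\mathrm A}\log\Big(1+\frac{Tv_{\mathrm A}}{d\sigma^2}\Big), &
c_{\mathrm A}&=\frac{v_{\mathrm A}}{\log(1+v_{\mathrm A}/\sigma^2)},\\
\mathcal R^{\mathrm E}(T)&=dLc_{\mathrm E}\log\Big(1+\frac{K\kappa_b\lambda_{1,\Psi}}{\lambda_{d,0}+\sigma^2/(T\kappa_x)}\Big), &
c_{\mathrm E}&=\frac{v_{\mathrm E}(1+v_{\mathrm A}/\sigma^2)}{\log(1+v_{\mathrm E}/\sigma^2)}.
\end{aligned}
$$

**Isotropic priors.** For $\Sigma_{0,a}=\sigma_0^2I_d$ and $\Sigma_\Psi=\sigma_\Psi^2I_{Ld}$, this is exactly the theorem in the main text of the thesis. With $\delta=1/T$ and $\kappa_x=\kappa_b=\sigma=1$, the leading term is $\tilde{\mathcal O}\big(\sqrt{TdK_{\mathrm{eff}}(\sigma_0^2+\sigma_\Psi^2)}\big)$, where

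$$
K_{\mathrm{eff}}=\frac{K\sigma_0^2+L\sigma_\Psi^2(1+\sigma_0^2)}{\sigma_0^2+\sigma_\Psi^2}.
$$

**General priors.** The general version in the appendix of the thesis differs from Theorem 1 in two places, and both make it weaker. First, it multiplies $v_{\mathrm E}$ by $(\lambda_{1,0}/\lambda_{d,0})^2\ge1$ in $c$ and $c_{\mathrm E}$, which are increasing in $v_{\mathrm E}$. Second, with $g=T\kappa_x/\sigma^2$, it replaces the factor $1/(\lambda_{d,0}+1/g)$ in $\mathcal R^{\mathrm E}(T)$ by

$$
\frac1{\lambda_{d,0}}-\frac1{\lambda_{1,0}^2(g+1/\lambda_{d,0})}
\;\ge\;\frac1{\lambda_{d,0}}-\frac1{\lambda_{d,0}^2(g+1/\lambda_{d,0})}
=\frac1{\lambda_{d,0}+1/g}.
$$

Theorem 1 therefore implies both versions.

### 4.2 Sketch of Proof

As usual, it suffices to bound the sum of the posterior variances $s_t^2$ of the chosen mean rewards. Fix the contexts and actions. Let $C$ be the covariance of the $T$ rewards, and let $D$ be their covariance when the effects are known. Write $p_t(\cdot)$ for the variance of the $t$-th reward given the earlier ones, under a given covariance. Then

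$$
s_t^2=\underbrace{p_t(D)-p_t(\sigma^2I_T)}_{\text{unknown deviations}}+\underbrace{p_t(C)-p_t(D)}_{\text{unknown effects}}.
$$

Each difference is at most a constant times the logarithm of the corresponding ratio, and products of the $p_t$ are determinants. It remains to note that $D-\sigma^2I_T$ has rank at most $Kd$, while $C-D$ has rank at most $Ld$ and is dominated by a multiple of $D$.

### 4.3 Benefits of the Proof

The table lists the main stages of the proof in the thesis and what takes their place.

| Existing proof | This proof |
|---|---|
| Closed-form effect and action posteriors | Not needed |
| Explicit marginal posterior covariance | Not needed |
| Eigenvalue bounds on posterior matrices | Cauchy–Schwarz on the prior covariance |
| Telescoping of the action precisions | Lemma 2 for $(\sigma^2I_T,D)$ |
| Sherman–Morrison update, rescaling and telescoping of the effect precision | Lemma 2 for $(D,C)$ |

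The shorter route also loses less. The squared condition number came from bounding a product of posterior matrices factor by factor, and that product no longer appears. Inequalities (6) and (7) below further allow $T$ to be replaced by $T/K$ inside both logarithms. They also allow $c_{\mathrm E}$ to be replaced by $\min\{c_{\mathrm E},\,\sigma^2+v_{\mathrm A}+v_{\mathrm E}\}$.

## 5 Conclusion

The regret bound of `meTS` follows from the ranks and relative sizes of the components of the reward covariance. Closed-form posteriors are useful for running the algorithm, but its analysis can do without them.

The argument shares the limitations of the theorem. It needs a well-specified prior, exact posterior sampling and a linear-Gaussian model, in which posterior variances do not depend on the observed rewards. It says nothing about the optimization and PAC-Bayes results of the thesis.

## A Preliminaries

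**Lemma 1 (Gaussian selection).** *Let $Z_a\sim\mathcal N(0,s_a^2)$ with $s_a\le\bar s$ for $a\in[K]$, and let $A$ be a random index. Their joint law is arbitrary. For every $\delta\in(0,1]$,*

$$
\mathbb E[Z_A]\le\sqrt{2\log(1/\delta)}\;\mathbb E[s_A]+\frac{K\bar s\,\delta}{\sqrt{2\pi}}.
$$

*Proof.* Let $z=\sqrt{2\log(1/\delta)}$. Pointwise, $Z_A\le zs_A+\sum_aZ_a\mathbf 1\{Z_a>zs_a\}$. The $a$-th summand has mean $s_ae^{-z^2/2}/\sqrt{2\pi}=s_a\delta/\sqrt{2\pi}$. ∎

For a Gaussian vector $Y\in\mathbb R^T$ with covariance $C\succ0$, define $p_t(C)=\operatorname{Var}(Y_t\mid Y_1,\dots,Y_{t-1})$. Then

$$
p_t(C)=\min\{w^\top Cw:\ w_t=1,\ w_i=0\text{ for }i>t\},\qquad\prod_{t=1}^Tp_t(C)=\det C.\tag{2}
$$

The first identity says that $p_t(C)$ is the variance of the least-squares residual of $Y_t$ on its predecessors. The second holds because these residuals are uncorrelated and are obtained from $Y$ by a unit triangular map.

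The *logarithmic mean* of $u,v>0$ is

$$
M(u,v)=\int_0^1u^{1-\tau}v^\tau\,\mathrm d\tau,\qquad\text{so that}\qquad v-u=M(u,v)\log(v/u).
$$

The integral shows that $M$ is increasing in each argument and is at most $\max\{u,v\}$.

**Lemma 2 (Low-rank comparison).** *Let $0\prec D\preceq C$ be $T\times T$ matrices with $D_{tt}\le u$ and $C_{tt}\le v$ for all $t$. Let $r\ge1$ be an integer with $\operatorname{rank}(C-D)\le r$. If $\operatorname{tr}(D^{-1}(C-D))\le r\rho$, and in particular if $C-D\preceq\rho D$, then*

$$
\sum_{t=1}^T\big(p_t(C)-p_t(D)\big)\le r\,M(u,v)\log(1+\rho).
$$

*Proof.* The minimum in (2) gives $p_t(D)\le p_t(C)$. Taking $w=e_t$ there gives $p_t(D)\le u$ and $p_t(C)\le v$. Hence

$$
\sum_t\big(p_t(C)-p_t(D)\big)=\sum_tM\big(p_t(D),p_t(C)\big)\log\frac{p_t(C)}{p_t(D)}\le M(u,v)\log\frac{\det C}{\det D}.
$$

The last ratio is $\det(I_T+N)$, where $N=D^{-1/2}(C-D)D^{-1/2}\succeq0$. List the nonzero eigenvalues of $N$, padded with zeros, as $\nu_1,\dots,\nu_r$. Under either hypothesis their average is at most $\rho$. By concavity, $\sum_i\log(1+\nu_i)\le r\log(1+\rho)$. ∎

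## B Regret Proof

### B.1 Problem Reformulation

Fix a deterministic sequence $(x_t,a_t)_{t\in[T]}$ with $\|x_t\|^2\le\kappa_x$, and let

$$
Y_t=\varepsilon_t+x_t^\top\xi_{a_t}+x_t^\top\Gamma_{a_t}\Psi_*.
$$

Let $C$ be the covariance of $Y$, and let $D$ be its covariance when the last term is omitted. For $w\in\mathbb R^T$, put $y_a=\sum_{t:a_t=a}w_tx_t$. By independence,

$$
w^\top Dw=\sigma^2\|w\|^2+\sum_a\|y_a\|^2_{\Sigma_{0,a}},\qquad
w^\top(C-D)w=\Big\|\sum_a\Gamma_a^\top y_a\Big\|^2_{\Sigma_\Psi},\tag{3}
$$

where $\|y\|_\Sigma^2=y^\top\Sigma y$. Thus $\sigma^2I_T\preceq D\preceq C$. The two increments are covariances of linear images of $(\xi_a)_a\in\mathbb R^{Kd}$ and $\Psi_*\in\mathbb R^{Ld}$. So $D-\sigma^2I_T$ has rank at most $Kd$ and diagonal entries at most $v_{\mathrm A}$, while $C-D$ has rank at most $Ld$ and diagonal entries at most $v_{\mathrm E}$.

Now return to the bandit. Let $m_{t,a}$ and $s_{t,a}^2$ be the mean and variance of $X_t^\top\theta_{*,a}$ given $(H_t,X_t)$. In the likelihood of a history, the factors for the contexts and for the agent's choices do not involve $\theta_*$. They cancel in Bayes' rule, so the posterior is the same as if the observed contexts and actions had been fixed in advance.

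In particular, the posterior is Gaussian and its covariance is at most the prior covariance, so $s_{t,a}^2\le v_{\mathrm A}+v_{\mathrm E}$. Moreover, on any run whose contexts and actions are $(x_t,a_t)_{t\in[T]}$,

$$
s_{t,A_t}^2=p_t(C)-\sigma^2.\tag{4}
$$

### B.2 Proof of Theorem 1

**Step 1: from regret to variances.** Write $\mathbb E_t$ for expectation given $(H_t,X_t)$. By (TS),

$$
\mathbb E_t[X_t^\top\theta_{*,A_t}]=\mathbb E_t[m_{t,A_t}]=\mathbb E_t[m_{t,A_{t,*}}].
$$

The conditional regret in round $t$ is therefore $\mathbb E_t[Z_{A_{t,*}}]$, where $Z_a=X_t^\top\theta_{*,a}-m_{t,a}$. By Lemma 1 and (TS) again, it is at most $\sqrt{2\log(1/\delta)}\,\mathbb E_t[s_{t,A_t}]+c\delta/2$. Summing over rounds and applying Cauchy–Schwarz gives

$$
\mathcal{BR}(T)\le\sqrt{2T\log(1/\delta)\;\mathbb E\sum_ts_{t,A_t}^2}+\frac{cT\delta}2.\tag{5}
$$

By (4), it suffices to show that $\sum_t(p_t(C)-\sigma^2)\le\mathcal R^{\mathrm A}(T)+\mathcal R^{\mathrm E}(T)$ for every fixed sequence $(x_t,a_t)_t$. Set $u=\sigma^2+v_{\mathrm A}$.

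**Step 2: the action term.** We have $\operatorname{tr}(D-\sigma^2I_T)\le Tv_{\mathrm A}$ and $M(\sigma^2,u)=c_{\mathrm A}$. Lemma 2 for the pair $(\sigma^2I_T,D)$, with $r=Kd$, gives

$$
\sum_t\big(p_t(D)-\sigma^2\big)\le dKc_{\mathrm A}\log\Big(1+\frac{Tv_{\mathrm A}}{dK\sigma^2}\Big)\le\mathcal R^{\mathrm A}(T).\tag{6}
$$

**Step 3: the effect term.** For $w\in\mathbb R^T$, let $S=\sum_a\|y_a\|$. The triangle and Cauchy–Schwarz inequalities give

$$
S^2\le K\sum_a\|y_a\|^2,\qquad S^2\le\kappa_x\Big(\sum_t|w_t|\Big)^2\le T\kappa_x\|w\|^2.
$$

Since $\|\Gamma_a^\top y_a\|\le\sqrt{\kappa_b}\,\|y_a\|$, identity (3) yields

$$
w^\top(C-D)w\le\kappa_b\lambda_{1,\Psi}S^2,\qquad w^\top Dw\ge\Big(\frac{\sigma^2}{T\kappa_x}+\frac{\lambda_{d,0}}K\Big)S^2.
$$

Hence $C-D\preceq\rho D$, where $\rho$ is the ratio of the two coefficients of $S^2$. Lemma 2 for the pair $(D,C)$, with $r=Ld$, gives

$$
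\sum_t\big(p_t(C)-p_t(D)\big)\le dL\,M(u,u+v_{\mathrm E})\log\Big(1+\frac{K\kappa_b\lambda_{1,\Psi}}{\lambda_{d,0}+K\sigma^2/(T\kappa_x)}\Big)\le\mathcal R^{\mathrm E}(T).\tag{7}
$$

The last inequality uses $K\ge1$ and $M(u,u+v_{\mathrm E})\le M(u,u+uv_{\mathrm E}/\sigma^2)=c_{\mathrm E}$. Adding (6) and (7) completes the proof. ∎

## C Extensions

Nothing in this appendix is needed for Theorem 1.

### C.1 Linear Diffusion Priors

Unrolling the linear prior that the thesis uses to analyze diffusion Thompson sampling gives

$$
\theta_{*,a}=\xi_a+\sum_{\ell=1}^LW_1\cdots W_\ell\,\eta_\ell,\qquad\xi_a\sim\mathcal N(0,\sigma_1^2I_d),\quad\eta_\ell\sim\mathcal N(0,\sigma_{\ell+1}^2I_d),
$$

with independent $\xi_a$ and $\eta_\ell$. Rewards are as in (1). Assume that $\|X_t\|\le1$, $\|W_\ell\|_{\mathrm{op}}\le1$ and $\operatorname{rank}W_\ell\le d_\ell$. Let $u_\ell=\sigma^2+\sigma_1^2+\dots+\sigma_\ell^2$. Set $\rho_1=K\sigma_2^2/\sigma_1^2$, and $\rho_\ell=\sigma_{\ell+1}^2/\sigma_\ell^2$ for $\ell\ge2$.

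**Proposition 3.** *Thompson sampling in this model satisfies (5) with $c=K\sqrt{\tfrac2\pi(u_{L+1}-\sigma^2)}$. On every run,*

$$
\sum_ts_{t,A_t}^2\le dK\,M(\sigma^2,u_1)\log\Big(1+\frac{T\sigma_1^2}{dK\sigma^2}\Big)+\sum_{\ell=1}^Ld_\ell\,M(u_\ell,u_{\ell+1})\log(1+\rho_\ell).
$$

*Proof.* Step 1 is unchanged. Let $C_\ell$ be the fixed-design reward covariance when $\eta_\ell,\dots,\eta_L$ are omitted, so that $C_{L+1}=C$. Its diagonal entries are at most $u_\ell$. Step 2 handles the pair $(\sigma^2I_T,C_1)$. With $y=\sum_ay_a$,

$$
w^\top(C_{\ell+1}-C_\ell)w=\sigma_{\ell+1}^2\|W_\ell^\top\cdots W_1^\top y\|^2,
$$

which is a form of rank at most $d_\ell$. For $\ell=1$, it is at most $K\sigma_2^2\sum_a\|y_a\|^2\le\rho_1w^\top C_1w$. For $\ell\ge2$, it is at most $\rho_\ell\,w^\top(C_\ell-C_{\ell-1})w\le\rho_\ell\,w^\top C_\ell w$. Apply Lemma 2 to each pair $(C_\ell,C_{\ell+1})$ and add. ∎

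When all variances equal one, the coefficient $M(u_\ell,u_{\ell+1})$ is at most $\ell+2$. The corresponding coefficient in the thesis is $2^\ell/\log2$. Our bound is not smaller term by term, however, because the thesis states its first-layer logarithm without the factor $K$ in $\rho_1$.

### C.2 The Structured Direct Method

In the off-policy model of the thesis, $\theta_{*,a}=W_a\psi+\xi_a$, with independent $\psi\sim\mathcal N(\mu,\tau^2I)$ and $\xi_a\sim\mathcal N(0,\sigma_0^2I_d)$. Rewards are Gaussian with mean $\phi(x)^\top\theta_{*,a}$, where $\|\phi(x)\|\le1$ and $\|W_a\|_{\mathrm{op}}\le1$.

Given $n$ logged samples, let $\hat\Sigma_a$ be the posterior covariance of $\theta_{*,a}$. The greedy policy $\hat\pi_{\mathrm G}$ maximizes the posterior mean reward. Its Bayesian suboptimality $\mathrm{BSO}(\hat\pi_{\mathrm G})$ is its expected loss against the optimal action $\pi_*(X)$ at a fresh context $X$.

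**Proposition 4.** *In this model,*

$$
\mathrm{BSO}(\hat\pi_{\mathrm G})\le\sqrt{2\log(Kn)}\;\mathbb E\|\phi(X)\|_{\hat\Sigma_{\pi_*(X)}}+\frac1n\sqrt{\frac{\sigma_0^2+\tau^2}{2\pi}}.
$$

*Proof.* Condition on the data and on $X$. Let $m_a$ be the posterior mean of $\phi(X)^\top\theta_{*,a}$, and let $Z_a=\phi(X)^\top\theta_{*,a}-m_a$. The greedy action has expected reward $\max_am_a\ge m_{\pi_*(X)}$, so its expected loss is at most $\mathbb E[Z_{\pi_*(X)}]$. Apply Lemma 1 with $\bar s^2=\sigma_0^2+\tau^2$ and $\delta=1/(Kn)$, and then remove the conditioning. ∎

This implies the covariance-dependent bound of the thesis. That bound has the larger coefficient $\big(d+2\sqrt{d\log(Kn)}+2\log(Kn)\big)^{1/2}$ and the larger remainder $\big((2\log(2K)+2)(\sigma_0^2+\tau^2)/n\big)^{1/2}$.
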